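# The Budgeted Minimum Cost Flow Problem on Graphs of Treewidth Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the uncapacitated single-source budgeted minimum cost flow problem, BMCF(K), up to $K$ arcs may be switched to a lower cost. The problem is known to be solvable in pseudo-polynomial time on graphs of bounded treewidth. We ask whether large numbers are a real obstacle already at treewidth two, although the budget merely counts arcs.

We show that $2^{O(\log^7 n)}$ arithmetic operations suffice on every $n$-vertex digraph of treewidth two, whatever the size of the numbers. On the other hand, a polynomial time algorithm, even for acyclic digraphs of treewidth two, would imply FPT = W[1] and would decide 3-SAT with $L$ clauses in time $2^{O(\sqrt L)}$. Unless 3-SAT has such an algorithm, BMCF(K) on graphs of treewidth two is therefore neither in $\mathcal P$ nor $\mathcal{NP}$-hard.

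Keywords: Minimum cost flow, budgeted optimization, series-parallel graphs, quasi-polynomial time, complexity

## 1 Introduction

**Motivation** Consider a road network in which all trips start in one city and an operator can improve $K$ road sections. Büsing et al. [2015] model this situation by the BMCF(K) problem. They prove strong $\mathcal{NP}$-hardness and give pseudo-polynomial dynamic programs for series-parallel digraphs and for graphs of bounded treewidth. In such results, the dependence on the numbers is usually explained by a hidden knapsack problem. Here every upgrade has the same price, so this explanation is not available.

If all arcs of a series-parallel graph point from one terminal towards the other, the dependence can indeed be removed. In recursions (1) and (2) of Büsing et al., a node of the decomposition needs at most one more pair $(f,d)$ of flow values than its parent. Evaluating only these pairs takes strongly polynomial time.

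This argument fails for other orientations. Suppose that each town along a highway can be reached either by the highway or by its own direct road. The graph has treewidth two, but both flows and distances can take exponentially many values. We ask how hard the problem is on such graphs.

**Related Work** With individual upgrading costs, the problem is weakly $\mathcal{NP}$-hard on stars [Maya Duque et al., 2013]. Holzhauser et al. [2016] prove weak $\mathcal{NP}$-hardness on series-parallel graphs for a capacitated model with usage fees. Both models have a weighted budget. Bullinger et al. [2026] upgrade a prescribed number of edges and give a fixed-parameter algorithm in the number of travellers when these share a hub. Erickson et al. [1987] and Ahmed et al. [2016] identify tractable cases of concave cost flows without a budget. We know of no earlier subexponential algorithm or superpolynomial lower bound for BMCF(K) at treewidth two.

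Our proofs borrow ideas from two other areas. Parametric shortest paths have $n^{\Theta(\log n)}$ breakpoints in the worst case [Gusfield, 1980; Carstensen, 1983]. Our reduction follows Carstensen, and Mulmuley and Shah [2001], in recomputing the digits of a number recursively, but it does so within a series-parallel graph. Our upper bound counts cells of arrangements round by round, as in Mulmuley [1999]. It also uses the halving algorithm [Littlestone, 1988] and sample compression by majority votes [Moran and Yehudayoff, 2016; Alon et al., 2021].

**Contribution** We give a dynamic program that solves BMCF(K) on all digraphs of treewidth two with $2^{O(\log^7 n)}$ arithmetic operations. We also reduce the search for a clique of size $T$ in a graph with $\nu$ vertices to an acyclic instance of treewidth two and size $(3^T\nu)^{O(1)}$. Both results are unconditional. Together they place the problem strictly between $\mathcal P$ and the $\mathcal{NP}$-complete problems, provided that 3-SAT with $L$ clauses cannot be decided in time $2^{O(\sqrt L)}$.

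We do not use the Exponential Time Hypothesis, which has been refuted [OpenAI, 2026]. Our assumptions on 3-SAT only exclude savings by a power of $L$ in the exponent, in the spirit of MIT Hardness Group et al. [2026].

**Outline** Section 2 defines the problem and contains the reduction. Section 3 describes and analyzes the dynamic program. Section 4 lists the questions that remain.

## 2 Problem Definition and Complexity

### 2.1 Problem Definition

**Definition 1 (The BMCF(K) Problem).** *We are given a simple digraph $G$ with a source $s$, integer demands $d(w)\ge0$ for $w\ne s$, integer arc costs $\underline c\le\bar c$ without negative cycles, and a budget $K$. We choose a set $U$ of at most $K$ arcs, which receive their lower cost, and an uncapacitated flow from $s$ that meets all demands. The cost of the flow is to be minimized.*

We assume that $K\ge1$ and that all $n$ vertices are reachable from $s$. For fixed $U$, an optimal flow follows a shortest path arborescence and costs $\sum_w d(w)\operatorname{dist}_U(s,w)$. Treewidth refers to the underlying undirected graph, and antiparallel arcs are allowed. At treewidth two there are $O(n)$ arcs, so we may assume $K=O(n)$. Logarithms are binary.

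### 2.2 Complexity

For $u\in\{0,1\}^E$ and $I\subseteq E$, let $u(I)=\sum_{i\in I}u_i$. We call $\Phi:\{0,1\}^E\to\mathbb Z$ *laminar* if it is given as $\sum_I g_I(u(I))$, where $I$ runs through a laminar family and each $g_I$ is concave and integer-valued. Affine terms can be absorbed by singletons. We first encode cliques by a laminar function minus one square.

**Lemma 2.** *Let $\Gamma$ be a graph with $\nu$ vertices and let $T\ge2$. In time $(3^T\nu)^{O(1)}$ one can construct a laminar function $\Phi$ and a vector $\alpha\in\mathbb Z^E$, with all numbers bounded by $(3^T\nu)^{O(T)}$, such that $\min_u\big(\Phi(u)-(\alpha\cdot u)^2\big)$ is $0$ if $\Gamma$ has a clique of size $T$, and at least $1$ otherwise.*

*Proof.* Give vertex $x\in\{1,\dots,\nu\}$ the label $x+3\nu x^2$, and let $N$ be the largest label. The sum of two labels determines both vertices. Let $\pi_1$ be $0$ on labels and $1$ on all other integers. Let $\pi_2$ be $0$ on sums of labels of adjacent vertices and $1$ on all other integers. Then $d_1,\dots,d_T\in\{0,\dots,N\}$ describe a clique if and only if all $\pi_1(d_i)$ and all $\pi_2(d_i+d_j)$, $i<j$, vanish.

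*Variables.* We use variables with values in $\{0,\dots,N\}$, each having a level and a sign. A *block* of type $(j,\sigma)$ consists of a root variable of level $j$ and sign $\sigma$, together with new blocks of types $(t,-\sigma)$ and $(t,\sigma)$ for every $t<j$. It has $3^{j-1}$ variables. For each pair $1\le i<j\le T$ we create four blocks, of types $(i,+),(j,+),(i,+),(j,-)$. Let $I^+_{ij}$ be the union of the first two, $\xi_{ij}$ and $\xi'_{ij}$ their roots, and $I^-_{ij}$ the union of the last two.

Write $\langle I\rangle$ for the signed sum of the variables in $I$. Level $t$ is *consistent* if all its variables have a common value $d_t$. If levels $1,\dots,j$ are consistent, a block of type $(j,\sigma)$ has signed sum $\sigma d_j$.

Let $\xi$ be the root of a block of type $(j,\sigma)$ and let $t<j$. Let $I_{\xi,t}$ consist of $\xi$, its immediate subblocks of levels below $t$, and its immediate subblock of type $(t,-\sigma)$. Denote the root of the latter by $\xi_t$, and put
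$$Q_{\xi,t}=\xi^2+\xi_t^2-\langle I_{\xi,t}\rangle^2 .$$
If levels $1,\dots,t$ are consistent, then $\langle I_{\xi,t}\rangle=\sigma(\xi-d_t)$, and hence $Q_{\xi,t}=2\xi d_t$. The sets $I_{\xi,t}$ and $I^\pm_{ij}$ form a laminar family.

*Objective.* Let $R$ be $N$ times the number of variables, let $\rho=48R^3$, and let $w_j=\rho^{T+1-j}$. Write $\operatorname{av}_j$ for the average over the variables $\xi$ of level $j$. Define
$$\ell=\sum_j w_j\operatorname{av}_j\xi,\qquad \Psi=\sum_j\operatorname{av}_j\Big(w_j^2\xi^2+w_j\sum_{t<j}w_tQ_{\xi,t}\Big),$$
$$\Pi=\sum_{i<j}\Big(\pi_1(\xi_{ij})+\pi_1(\xi'_{ij})+\pi_2(\langle I^+_{ij}\rangle)-\langle I^+_{ij}\rangle^2-\langle I^-_{ij}\rangle^2+2\xi_{ij}^2+2\xi_{ij}'^2\Big).$$
We always have $Q_{\xi,t}\ge-R^2$ and $\Pi\ge-R^3$. Moreover,
$$\Psi-\ell^2=\ell^2+\sum_j\operatorname{av}_jP_\xi,\qquad\text{where } P_\xi=w_j^2\xi^2-2w_j\xi\ell+w_j\sum_{t<j}w_tQ_{\xi,t}.$$
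If all levels below $j$ are consistent and $r_j=\ell-\sum_{t<j}w_td_t$, then $P_\xi=(r_j-w_j\xi)^2-r_j^2$ on level $j$.

Suppose first that all levels are consistent. The sum then telescopes to $\Psi-\ell^2=r_{T+1}^2=0$. The squares in $\Pi$ cancel, so $\Pi$ is $0$ if $d_1,\dots,d_T$ describe a clique and at least $1$ otherwise.

Suppose next that $l$ is the first inconsistent level. Then $0\le r_l\le2Nw_l$. The term $\ell^2$ and the levels up to $l$ add up to
$$\operatorname{av}_l(r_l-w_l\xi)^2\ge \frac{w_l^2}{2R},$$
because at most $R$ integers that are not all equal have variance at least $1/(2R)$. On a level $j>l$ we have
$$P_\xi\ge-2w_j\xi r_l-R^2w_j\sum_{t\ge l}w_t\ge-6R^2w_jw_l .$$
These levels contribute at least $-12R^2w_l^2/\rho=-w_l^2/(4R)$ in total. Thus $\Psi+\Pi-\ell^2\ge\rho^2/(4R)-R^3\ge1$.

*Binary encoding.* The function $\pi_2(x)-x^2$ is concave on the integers. Hence $\Psi+\Pi$ is a sum of concave functions of the $\langle I\rangle$ and of functions of single variables. Replace each variable $\xi$ by bits $u_1,\dots,u_N$, whose sum $c$ represents $\xi$ if the sign is positive and $N-\xi$ otherwise. Each $\langle I\rangle$ becomes a number of ones minus a constant.

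Write a function of a single variable as a concave function of $c$ plus a nonnegative multiple of $c^2$. Replace $c^2$ by $\sum_i(2i-1)u_i$. This is at least $c^2$, with equality if the ones come first, so the minimum does not change.

Finally, $\ell=\alpha\cdot u+\ell_0$, and we move $-2\ell_0\,\alpha\cdot u-\ell_0^2$ into $\Phi$. Multiplying $\alpha$ by the product of the level sizes, and $\Phi$ by its square, makes all data integral. All numbers are $R^{O(T)}$. □

We now realize $\Phi$ twice in a network, once by distances and once by flows. The product of distance and flow supplies the square.

**Theorem 3.** *Let $\Gamma$ be a graph with $\nu$ vertices and let $T\ge2$. In time $(3^T\nu)^{O(1)}$ one can construct a BMCF(K) instance and a threshold such that the optimal cost is at most the threshold if and only if $\Gamma$ has a clique of size $T$. The digraph is acyclic and has treewidth two, all costs are nonnegative, and all numbers are bounded by $(3^T\nu)^{O(T)}$.*

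*Proof.* Take $\Phi$ and $\alpha$ from Lemma 2. After doubling $E$ with unused bits, we have $|E|=2m$, and the minimum is attained with $u(E)=m$. By taking second differences, write
$$\Phi(u)=\text{affine}(u)+\sum_h c_h\min\{\theta_h,u(I_h)\}$$
with integers $c_h\ge1$ and $0<\theta_h<|I_h|$. Number $E=\{1,\dots,2m\}$ so that every $I_h$ is an interval, and order the terms by non-increasing $|I_h|$.

Let $B\ge2$ bound the size of these data and all their numbers. In the estimates below, $O(\cdot)$ hides a fixed power of $B$. Let $\varepsilon=B^{-c}$ for a sufficiently large integer constant $c$, and put $\eta=\varepsilon^2/2$ and $\beta_i=1+\varepsilon\alpha_i$.

*An auxiliary network.* We first use *links*. A link has a length, a weight in $\{1,2\}$ and a fixed charge. Unless stated otherwise, weights are $1$, charges are $0$, and demands are $\varepsilon^3$.

1. There is a highway $s=v_0,v_1,\dots,v_{2m}$. From $v_{i-1}$ to $v_i$ there are a link of length $\beta_i$ and a link of length $0$ and weight $2$.
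2. For each $I_h=\{i,\dots,j\}$ there is a vertex $x_h$ of demand $\eta c_h$. It is entered by a link of length $|I_h|-\theta_h$ from $v_{i-1}$ and by a link of length $0$ from $v_j$.
3. For each $h$ there is a vertex $y_h$. Its parent is the last earlier $y_{h'}$ with $I_{h'}\supseteq I_h$, or $v_{2m}$ if there is none. Two links lead from the parent to $y_h$. One has length $\eta c_h$, and the other has length $0$ and charge $\eta c_h\theta_h$.
4. For each $i\in E$ there is a town of demand $\beta_i$. It is entered by a link of length $\beta(E)=\sum_j\beta_j$ from $s$. It is also entered by a link of length $0$ and weight $2$ from the last $y_h$ with $i\in I_h$, or from $v_{2m}$ if there is none.

The network is acyclic. By laminarity, parts 1 and 2 form a series-parallel graph with terminals $s$ and $v_{2m}$. So do parts 3 and 4, by induction from the towns upwards. Hence the treewidth is two.

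A *selection* chooses one entering link for each of the $n_0$ vertices other than $s$. Its *value* is the cost of routing all demands along these links plus their charges. Let $u$ and $u'$ indicate the chosen links of weight $2$ in parts 1 and 4, respectively. The total weight is $n_0+u(E)+u'(E)$, and we set $K=n_0+2m$.

Apart from the links of part 3, the towns cost $\beta(E)^2-(\beta\cdot u)(\beta\cdot u')$. With the better choice of links, and up to $O(\varepsilon^3)$, the link into $y_h$ contributes $\eta c_h\min\{\theta_h,u'(I_h)\}$. Likewise, $x_h$ contributes $\eta c_h\min\{\theta_h,u(I_h)\}$ plus an affine function of $u$, because
$$\min\{|I_h|-\theta_h,\ |I_h|-u(I_h)\}=|I_h|-\theta_h-u(I_h)+\min\{\theta_h,u(I_h)\}.$$
If $u(E)=u'(E)=m$, then
$$(\beta\cdot u)(\beta\cdot u')=m^2+\varepsilon m(\alpha\cdot u+\alpha\cdot u')+2\eta(\alpha\cdot u)(\alpha\cdot u').$$
We adjust all linear terms by charges of order $O(\varepsilon)$ on the links of weight $2$. The least value for such a pair $u,u'$ then becomes
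$$V_0+\eta\big[\Phi(u)+\Phi(u')-2(\alpha\cdot u)(\alpha\cdot u')\big]+O(\varepsilon^3),\tag{1}$$
with an explicit constant $V_0=\beta(E)^2-m^2+O(\varepsilon)$. The bracket equals
$$\big(\Phi(u)-(\alpha\cdot u)^2\big)+\big(\Phi(u')-(\alpha\cdot u')^2\big)+(\alpha\cdot u-\alpha\cdot u')^2 .$$
Its minimum is $0$ if the clique exists and at least $2$ otherwise. Every other selection of weight at most $K$ has $u(E)u'(E)\le m^2-1$, and therefore has value at least $V_0+1-O(\varepsilon)$.

*The instance.* Let $\delta=\varepsilon^5$, and let $Q$ be $\varepsilon$ plus the largest absolute charge. Replace a link of weight $\kappa$ and charge $q$ by a path of $\kappa+1$ arcs.

- The first $\kappa$ arcs have lower cost $0$ and upper cost $(Q-q/\kappa)/\delta\ge\varepsilon^{-4}$. Only these arcs are worth upgrading.
- The head of the $\kappa$-th arc has demand $\delta$. Any other new vertex has demand $0$.
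- Both costs of the last arc equal the length of the link.

Call the link *open* if its first $\kappa$ arcs belong to $U$. If some original vertex other than $s$ has no open entering link, the cost is at least $\varepsilon^3\varepsilon^{-4}=1/\varepsilon$. Otherwise, shortest paths to the original vertices use only open links and form a selection of weight at most $K$. The new vertices then cost
$$Q_0-\sum_{a\in U}(Q-q_a/\kappa_a)+O(\delta),$$
where $Q_0=O(\varepsilon)$ is the same sum taken over all upgradable arcs.

If the selection has $u(E)=u'(E)=m$, it uses the whole budget. The total cost is then its value plus $Q_0-KQ+O(\delta)$, and every such selection arises from some $U$. If not, the total cost is at least $V_0+1-O(\varepsilon)$. By (1), the threshold $V_0+Q_0-KQ+\eta$ separates the two cases of the theorem. Clearing denominators multiplies the numbers by a fixed power of $B$. □

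**Corollary 4.** *Consider BMCF(K) on acyclic digraphs of treewidth two.*

1. *A polynomial time algorithm implies FPT = W[1] and decides 3-SAT with $L$ clauses in time $2^{O(\sqrt L)}$.*
2. *For $0<\gamma<1$, an algorithm with running time $n^{O((\log n)^{1-\gamma})}$ times a polynomial in the input size decides 3-SAT in time $2^{O(L^{1-\gamma/2})}$.*

*Proof.* Clique is W[1]-complete [Downey and Fellows, 1995], and Theorem 3 is a parameterized reduction.

For 3-SAT, split the clauses into $T=\lceil\sqrt L\rceil$ groups of at most $T$ clauses. For each group, create a vertex for every assignment to its variables that satisfies the group. Join compatible assignments of different groups. This graph has at most $T8^T$ vertices, and it has a clique of size $T$ exactly if the formula is satisfiable. Theorem 3 yields an instance of size $2^{O(T)}$, and both bounds follow. □

## 3 A Quasi-polynomial Algorithm

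We first describe a dynamic program that stores lower envelopes of lines. The rest of the section bounds the number of stored lines. All constructions after Section 3.1 serve only this analysis.

### 3.1 The Dynamic Program

A graph of treewidth two can be completed to a 2-tree [Wald and Colbourn, 1983]. A 2-tree is two-terminal series-parallel with the ends of any edge as terminals [Duffin, 1965]. We thus obtain a binary decomposition tree with $O(n)$ nodes whose root has $s$ as its first terminal. Each leaf is an edge that carries zero, one or two arcs of $G$.

Let $H$ be a node with terminals $(u,v)$. A *partial solution* of $H$ is an acyclic set of arcs of $H$, some of them upgraded, in which every inner vertex has exactly one entering arc and every terminal has at most one. It has one of three *states*:

- $\circ$, if no arc enters a terminal;
- $\to$, if an arc enters $v$, so that there is a path from $u$ to $v$;
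- $\leftarrow$, if an arc enters $u$.

We say that the first state is of the *split* kind and the other two are of the *through* kind.

The *budget* $k$ of a partial solution is its number of upgraded arcs. Its *slope* $a$ is the length of the path between the terminals in a through state. In the split state, $a$ is the demand of the inner vertices reached from $v$. Its *intercept* $z$ is the cost of supplying the inner vertices from the terminals without entering arc. Its *line* is $t\mapsto z+ta$. The solutions of the instance are the partial solutions of the root in state $\to$ with $k\le K$, and they cost $z+d(v)a$.

Let $H_1,H_2$ be the children of $H$, let $h_i$ be the inner demand of $H_i$, and let $w$ be the common vertex in a series composition. Budgets add up. The table lists all possible combinations, up to exchanging the children of a parallel composition.

| composition | state of $H$ | states of $H_1,H_2$ | $a$ | $z-z_1-z_2$ |
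|---|---|---|---|---|
| parallel | $\circ$ | $\circ,\circ$ | $a_1+a_2$ | $0$ |
| series | $\to$ | $\to,\to$ | $a_1+a_2$ | $a_1(d(w)+h_2)$ |
| series | $\leftarrow$ | $\leftarrow,\leftarrow$ | $a_1+a_2$ | $a_2(d(w)+h_1)$ |
| parallel | $\to$ | $\to,\circ$ | $a_1$ | $a_1a_2$ |
| parallel | $\leftarrow$ | $\leftarrow,\circ$ | $a_1$ | $a_1(h_2-a_2)$ |
| series | $\circ$ | $\to,\circ$ | $a_2$ | $a_1(d(w)+h_2-a_2)$ |
| series | $\circ$ | $\circ,\leftarrow$ | $a_1+d(w)+h_2$ | $a_2(d(w)+a_1)$ |

We call the first three rows *sums* and the others *products*. In a product, exactly one child has the state of $H$, and $a$ is the slope of that child plus a constant. The only nonlinear term multiplies a through slope by a split slope.

For every node, state and budget $k\le K$, the dynamic program stores the lines that are the unique lowest line at some $t\in\mathbb R$. At a leaf these are immediate. At an inner node, it combines the stored lines of the children according to the table and keeps the lower envelope.

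**Lemma 5.** *The dynamic program computes the lower envelope of the lines of all partial solutions with the given node, state and budget.*

*Proof.* We use induction. Fix $t$ and a partial solution minimizing $z+ta$. With the part in $H_2$ fixed, this objective equals $z_1+t_1a_1$ plus a constant, for some $t_1$. The part in $H_1$ can therefore be replaced by a stored one of the same state and budget without increasing the objective. Then do the same for $H_2$. □

### 3.2 Chains with a Policy

The difficulty lies in long paths of the decomposition tree, along which sums and products alternate. We study them in an abstract form.

A *chain* has positions $1,\dots,r$. Each position has type X or Y and a finite set of *options* $(k,a,z)$. A *word* $w$ on an interval $[i,j]$ chooses an option $(k_l,a_l,z_l)$ at each position $l$ of the interval. Its budget is $\sum_l k_l$. Let $x(w)$ and $y(w)$ be the sums of the $a_l$ over its X-positions and Y-positions, respectively. For $p,f\in\mathbb R$ define
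$$c(w;p,f)=\sum_l z_l+\sum_{\substack{l<l'\\ l\text{ of type X},\ l'\text{ of type Y}}}a_la_{l'}+p\,y(w)+f\,x(w).$$

We call $(w,p,f)$ a *trajectory*. Its boundary values are
$$p^-=p,\qquad p^+=p+x(w),\qquad f^+=f,\qquad f^-=f+y(w).$$
Its restriction to a subinterval is the trajectory in which $p$ is increased by the X-terms to the left of the subinterval and $f$ by the Y-terms to its right. Changing the word on the subinterval changes the costs of the trajectory and of its restriction by the same amount.

The *argument* of a position is the value $f$ of the restriction to that position if it has type X, and the value $p$ if it has type Y. If $t$ is the argument, the option contributes $z+ta$.

**Definition 6.** *A policy cuts the real line, for each position, at no more than $P$ thresholds, where $P\ge1$. It assigns at most one option to each resulting cell, that is, to each threshold and each open interval. A pool is a set of words on a common interval, each of budget at most $K$. A trajectory on this interval or on a subinterval is admissible if*

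1. *its word is a restriction of a pool word;*
2. *each of its options is the one assigned to the argument of that position; and*
3. *on every subinterval, at its own values $p^-$ and $f^+$ there, its word is strictly cheaper than every other restriction of a pool word with the same budget.*

Restrictions of admissible trajectories are admissible.

**Lemma 7.** *Fix a policy and a pool, and let $Z=6rP(K+1)$. On any interval, the admissible trajectories with a given value of $p^-$ have at most $Z$ different words. All admissible trajectories together have at most $Z^{\lceil\log r\rceil+2}$ different words.*

*Proof.* The *itinerary* of an admissible trajectory is the sequence of cells containing its arguments. It determines the word, so it suffices to count itineraries. Reversing the chain exchanges X with Y, $p^-$ with $f^+$, and $p^+$ with $f^-$. Every bound therefore has a symmetric counterpart.

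Impose one of three conditions on trajectories starting at position $i$: none, a fixed $p^-$, or a fixed $f^-$. Consider the step from $[i,l-1]$ to $[i,l]$. For a fixed itinerary on $[i,l-1]$, the admissible pairs $(p^-,f^+)$ satisfying the condition are described by linear equations and inequalities, and so form a convex set. The argument of position $l$ is $f^+$ for type X and $p^+$ for type Y, so it ranges over an interval. An interval containing $g$ thresholds meets at most $2g+1$ cells. We obtain the following estimate.

(∗) The step increases the number of itineraries by at most $2P$ times the largest number of itineraries on $[i,l-1]$ that are compatible with the condition and with one prescribed value of the next argument. There is no increase if the condition and the itinerary determine that argument.

*Fixed $p^-$.* Here the itinerary determines $p^+$. If $f^+$ is prescribed too, admissibility leaves at most one word per budget. By (∗) there are at most $1+2rP(K+1)\le Z$ itineraries. This proves the first claim, and the same bound holds for fixed $f^+$.

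*Fixed $f^-$ or $p^+$.* Among intervals of length at most $b$, let $B(b)$ be the largest number of itineraries when one of these two values is fixed. Let $C(b)$ be the largest number when both are fixed. Then $C(1)\le1$. By (∗) and symmetry, $B(b)\le1+2rP\,C(b)$.

Now fix both values. The word determines the trajectory. Take two admissible trajectories with different words of equal budget, and write $\Delta$ for differences. Adding their two optimality inequalities gives
$$\Delta p^-\,\Delta y+\Delta f^+\,\Delta x<0.$$
Since $\Delta x=-\Delta p^-$ and $\Delta y=-\Delta f^+$, this means $\Delta p^-\,\Delta f^+>0$. Sorting the trajectories of one budget by $p^-$ therefore also sorts them by $f^+$.

Split the interval into halves. The values $p^-$ and $f^-$ determine the itinerary by following the policy from left to right. As $f^-$ is fixed, the values of $p^-$ that produce a given itinerary on the left half form an interval. Hence equal left itineraries are consecutive in the sorted list. By symmetry, so are equal right itineraries. Neighbours in the list differ in at least one half, so for $b\ge2$
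$$C(b)\le2(K+1)\,B(\lceil b/2\rceil).$$
It follows that $C(r)\le Z^{\lceil\log r\rceil}$ and $B(r)\le Z^{\lceil\log r\rceil+1}$.

*No condition.* We have bounded the number of itineraries for prescribed $f^+$ and for prescribed $p^+$. One more application of (∗) proves the second claim. □

### 3.3 A Substitute for Lagrange Multipliers

A Lagrange multiplier for the budget would provide a policy, but an optimal solution need not have one. We replace it by a rule with few real parameters.

We consider pairs $(e,\theta)$ of an integer *step* with $|e|\le K$ and a real *price*. A list of pairs is *stable* if every nonempty sublist with total step $0$ has positive total price. Let $\tau=O(\log(K+1))$ be the least positive integer with $\log(2\tau K+1)\le\tau/8$.

A *test* consists of a list of $\tau-1$ pairs and a slot $i\in\{1,\dots,\tau\}$. To apply it to $(e,\theta)$, insert this pair at slot $i$. Consider the vectors $\sigma\in\{\pm1\}^\tau$ for which the list $(\sigma_je_j,\sigma_j\theta_j)_j$ is stable and $\sigma_1=\dots=\sigma_{i-1}=1$. The test *accepts* if more than half of them have $\sigma_i=1$. A *rule* is a list of tests, and it accepts if more than half of its tests do. Rules have two properties.

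- (R1) A rule never accepts both $(e,\theta)$ and $(-e,-\theta)$, because negating the inserted pair flips $\sigma_i$ in all the vectors considered.
- (R2) For fixed steps and slots, acceptance depends only on the signs of at most $3^\tau$ linear forms per test. Their variables are $\theta$ and the prices in the test.

**Lemma 8.** *Let $M\ge1$ pairs, called moves, be given, each with an owner. Suppose that every list of moves with distinct owners is stable. Then there are a rule with $O(\log 2M)$ tests and a set of $O(\tau^2\log 2M)$ exempt owners such that the rule accepts every move whose owner is not exempt.*

*Proof.* Take $\tau$ moves with distinct owners. Two stable sign vectors have different values of $\sum_j\sigma_je_j$. Otherwise the entries in which they differ would have total step $0$ and opposite total prices. Hence there are at most $2\tau K+1\le2^{\tau/8}$ stable sign vectors, and the all-ones vector is among them.

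Fix $\sigma_1,\sigma_2,\dots$ to $1$ one after another. Whenever the test formed by slot $i$ and the other $\tau-1$ moves fails to accept move $i$, the number of remaining stable vectors is at least halved. This happens for at most $\tau/8$ slots.

Now take any probability distribution on the moves, and exempt the owners of mass greater than $1/(16\tau^2)$. We claim that some test built from the moves accepts all but mass $1/4$ of the remaining moves. This is trivial if these moves have mass at most $1/4$. Otherwise, condition on them, so that each owner has mass at most $1/(4\tau^2)$. Among $\tau$ independent samples, an owner repeats with probability at most $1/8$. The test at a uniformly random slot thus fails on its own sample with probability at most $1/4$. That sample is independent of the test, which proves the claim.

By the minimax theorem, there is a random choice of a test and of at most $16\tau^2$ owners such that every move is accepted or exempted with probability at least $3/4$. Draw $N=\lfloor8\ln M\rfloor+1$ independent choices. By Hoeffding's inequality, a given move succeeds in at most half of them with probability at most $e^{-N/8}<1/M$. For some outcome, every move therefore succeeds in more than half. Take these tests and the union of the exempt sets. □

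### 3.4 The Number of Stored Lines

Fix a node $H^*$, a state and a budget. For each stored line, choose a value of $t$ at which it is the unique lowest line.

To break ties, give each arc two fixed charges, one for being used with an upgrade and one for being used without. Choose all charges as distinct powers of two times a sufficiently small positive number, and include them in the intercepts. The table remains valid. At each chosen $t$, the objective $z+ta$ now has a unique minimizer, whose slope is that of the stored line.

Let $\mathcal W$ be the set of these minimizers. Its members have distinct slopes, and we have to bound $|\mathcal W|$. Each member induces a state and a triple $(k,a,z)$ at every node below $H^*$. Call two nodes *disjoint* if neither is an ancestor of the other. We need two observations.

- (O1) At a given node, the state, $k$ and $a$ determine $z$ among all members. Otherwise the member with the larger $z$ could be improved.
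- (O2) Replace the partial solutions at pairwise disjoint nodes, keeping their states. If these states are all of the same kind, the change in the objective is the sum of the changes caused by the single replacements.

To see (O2), extend the nodes to a set of disjoint nodes covering all leaves below $H^*$. By induction over the table, the slope of a node above them is a constant plus a sum of their slopes in the same state. The objective therefore consists of their intercepts, an affine function of their slopes, and products of a through slope with a split slope. It is affine in the data of either kind.

We decompose the tree below $H^*$ into heavy paths [Sleator and Tarjan, 1983]. At each inner node, one child with the largest number of leaves is *heavy* and the other is *light*. The *depth* of a heavy path is the number of light nodes on the way from $H^*$ to its top. There are $O(\log n)$ depths, and the tops of equal depth are disjoint.

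The *run* of a member on a heavy path is the maximal top part $H_1,\dots,H_r$, listed upwards, in which all nodes have the same state. It is determined by $H_1$ and this state, so there are $O(n)$ possible runs.

A run defines a chain. Position $1$ is the node $H_1$ and has type X. Position $l\ge2$ is the light child of $H_l$. It has type X if $H_l$ is a sum and type Y if $H_l$ is a product. The run determines the states of all its positions.

Rewrite a triple $(k,a,z)$ at a position as an option $(k,\pm a,z+\gamma a)$, which absorbs the signs and linear terms of the table. The sign and $\gamma$ depend only on the run and the position, and the sign is positive for type X. By the table, the objective as a function of these options is
$$\text{constant}+c(w;0,f),$$
where the constant and $f$ depend on $t$ and on the rest of the member. Every member thus defines a trajectory with $p^-=0$ on each of its runs.

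By the *value* of a node in a member we mean its state together with its triple.

**Lemma 9.** *Let $\mathcal W'\subseteq\mathcal W$ be a class in which every top of depth $\lambda+1$ takes at most $q$ values, where $1\le q\le2^{O(\log^2n)}$. Then $\mathcal W'$ can be partitioned into $2^{O(\log^6n)}$ classes in each of which every top of depth $\lambda$ takes at most $n^{O(1)}q$ values. The exponent in $n^{O(1)}$ is an absolute constant.*

*Proof.* We consider only runs of depth $\lambda$.

*Options.* At each position of a run, allow the options used by members of $\mathcal W'$ having this run. There are at most $q$ at a position $l\ge2$. If $H_1$ is a leaf, position $1$ has at most two options. Otherwise the heavy child of $H_1$ has a different state, so the slope of $H_1$ is that of its light child plus a constant. By (O1), position $1$ then has at most $(K+1)q$ options.

For a position, let $F(k,t)$ be the minimum of $z+ta$ over its options of budget $k$.

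*Rules.* Consider a member $S$ and a position of one of its runs, with argument $t$ and budget $k$. The option of $S$ is the unique minimizer in $F(k,t)$. For each other budget $k'$ that occurs among the options, form the move
$$\big(k'-k,\ F(k',t)-F(k,t)\big),$$
owned by the node at this position. Its price is the change in the objective caused by the corresponding replacement.

The owners are pairwise disjoint nodes. By (O2) and the uniqueness of $S$, the moves of the through nodes satisfy the hypothesis of Lemma 8, and so do the moves of the split nodes. We obtain two rules. Their prices form a vector $\mu(S)\in\mathbb R^D$ with $D=O(\log^2n)$.

Partition $\mathcal W'$ according to the remaining data: the steps, the slots, and the exempt nodes together with their budgets in $S$. This gives $2^{O(\log^4n)}$ classes, and we fix one of them.

*Policies.* Every $\mu\in\mathbb R^D$ now specifies two rules, and they define a policy on every run. An option of budget $k$ is assigned to $t$ if it is the unique minimizer in $F(k,t)$ and one of the following holds:

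- the node is exempt and its recorded budget is $k$;
- the node is not exempt, and the rule for its kind accepts $(k'-k,F(k',t)-F(k,t))$ for every other occurring budget $k'$.

By (R1), at most one option is assigned to $t$. The functions $F(k,\cdot)$ of a position have at most $(K+1)q$ breakpoints in total. Between consecutive breakpoints, (R2) shows that the assignment depends on the signs of $n^{O(1)}$ affine functions of $t$. Hence $P=n^{O(1)}q$ thresholds suffice.

The trajectories of $S$ follow the policy of $\mu(S)$. They also satisfy condition 3 of Definition 6 for every pool of words used by members with the same run, because $S$ is a unique minimizer.

*Refinement.* Let $Y=2^{O(\log^3n)}$ bound both the number of options of a position and the second quantity in Lemma 7. In round $j=0,1,2,\dots$, cut the positions of each run into consecutive intervals of length $2^j$, the last one possibly shorter. We refine the partition so that, within each class, at most $Y$ words are used on each such interval of each run. This holds in round $0$.

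Consider a later round and a current class. For each run and interval, take the words used on it as the pool. The interval consists of at most two intervals of the previous round, so the pool has at most $Y^2$ words.

For a pool word $w$, admissibility of $(w,p,f)$ under the policy of $\mu$ depends only on the signs of $(nY)^{O(1)}$ affine forms in $(\mu,p,f)$. We eliminate $p$ and $f$ one at a time. Whether a suitable value of a variable exists depends only on the order of the zeros of the forms containing it and on the signs of the other forms. Each elimination therefore at most squares the number of forms. Consequently, the signs of $(nY)^{O(1)}$ affine forms in $\mu$ determine, for all runs and intervals, which pool words belong to an admissible trajectory.

Any $h$ affine forms on $\mathbb R^D$ have at most $(2h+1)^D$ sign patterns. Splitting the class by the pattern of $\mu(S)$ thus gives $2^{O(\log^5n)}$ subclasses. Choose a member $S_0$ of a subclass. Each word used by a member $S$ of that subclass is admissible for $\mu(S)$, and hence also for $\mu(S_0)$, with suitable $p$ and $f$. By Lemma 7, at most $Y$ words are used on each interval.

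After $O(\log n)$ rounds, every run is a single interval. We perform one more round on the whole runs, now requiring $p=0$. By the first claim of Lemma 7, each run then has at most $6rP(K+1)=n^{O(1)}q$ words per class. The run and the word determine the value of the top, and there are $O(n)$ runs. Multiplying the numbers of classes over all rounds gives $2^{O(\log^6n)}$. □

**Theorem 10.** *On digraphs of treewidth at most two, BMCF(K) can be solved with $2^{O(\log^7n)}$ arithmetic operations and comparisons, on numbers whose length is polynomial in the input size.*

*Proof.* Apply Lemma 9 from the largest depth down to depth $0$, starting with $q=1$. There are $O(\log n)$ depths, so $q\le n^{O(\log n)}$ throughout. We obtain $2^{O(\log^7n)}$ classes, in each of which $H^*$ takes at most $n^{O(\log n)}$ values. The members of $\mathcal W$ have distinct slopes at $H^*$, so $|\mathcal W|\le2^{O(\log^7n)}$.

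This bounds every list stored by the dynamic program. Combining two lists and computing a lower envelope takes time polynomial in their lengths. All stored numbers are slopes and intercepts of partial solutions, so they have polynomial length. By Lemma 5, the optimal cost is the least value at $t=d(v)$ of a line stored at the root in state $\to$. Backtracking gives the flow and the upgraded arcs. □

**Corollary 11.** *Assume that 3-SAT with $L$ clauses cannot be decided in time $2^{O(\sqrt L)}$. Then the decision version of BMCF(K) on graphs of treewidth two belongs to $\mathcal{NP}$, but it is neither in $\mathcal P$ nor $\mathcal{NP}$-hard.*

*Proof.* The set $U$ is a certificate. Corollary 4, whose proof uses only the decision version, excludes polynomial time. If the problem were $\mathcal{NP}$-hard, Theorem 10 would decide 3-SAT in time $2^{(\log L)^{O(1)}}$. □

## 4 Conclusion

At treewidth two, the pseudo-polynomial running time for BMCF(K) can be replaced by a quasi-polynomial number of operations that does not depend on the numbers. It cannot be replaced by a polynomial running time unless FPT = W[1]. The orientation of the arcs matters, since two-terminal series-parallel digraphs admit a strongly polynomial algorithm.

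Our bounds do not match. The logarithm of the running time is $O(\log^7n)$, whereas Corollary 4 only excludes $O((\log n)^{2-\gamma})$, under the corresponding assumption on 3-SAT. It would be interesting to know whether the dynamic program stores only $n^{O(\log n)}$ lines. Our reduction also uses laminar families of unbounded depth, so it leaves open whether graphs of pathwidth two admit a polynomial time algorithm.
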